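# Conditional versus unconditional G-MUSIC with a large number of sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two subspace estimators are known as G-MUSIC: an unconditional one, derived for i.i.d. Gaussian source signals, and a conditional one, derived for deterministic signals. They are asymptotically equivalent when the numbers $M$ of sensors and $N$ of samples grow proportionally and the number $K$ of sources is fixed. This paper determines what becomes of the equivalence when $K$ grows. It holds at second order if and only if $K/N\to0$. Below an explicit critical value of $K/N$, which always exceeds $1/2$ and equals $4/5$ for $M=N$, the unconditional estimator is consistent for all deterministic signals satisfying the separation condition. Above this value, it breaks down on some signals for which the conditional estimator is consistent. In the consistent regime, if $K/N$ has a positive limit, the unconditional estimator has strictly larger asymptotic variance. This is true even for the Gaussian signals for which it was designed.

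## I. Introduction

Subspace methods such as MUSIC [1] estimate directions of arrival (DoA) from the eigenvectors of a sample covariance matrix. These eigenvectors are biased when the number of sensors $M$ is comparable to the number of samples $N$, and random matrix theory has provided two corrections. Mestre and Lagunas [2] treated the unconditional model, in which the source signals are i.i.d. Gaussian. Vallet, Loubaton and Mestre [3] treated the conditional model, in which they are unknown deterministic sequences. The two formulas differ, and both allow the number of sources $K$ to grow with $M$.

Vallet, Mestre and Loubaton [4, Sec. II-D] proved that, for fixed $K$ and deterministic signals, the two estimators differ by $o_{\mathbb P}(N^{-1/2})$. In that case both reduce to a reweighting of $K$ sample eigenvectors. This leaves open whether the choice matters for large $K$, where the full formulas are needed. We show that it does. With $M/N\to c$ and $K/N\to\kappa$, and under the usual separation condition, the results are as follows.

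- The unconditional estimator is consistent for all deterministic signals if and only if
$$\sqrt\kappa\;\le\;\sqrt{1-\kappa}+\frac{1-\kappa}{\sqrt{1-2\kappa+c\kappa}}.\tag{1}$$
Otherwise, there are signals for which its estimate of a quantity lying in $[0,1]$ exceeds any given level with non-vanishing probability.
- The two estimators are equivalent at order $N^{-1/2}$ if and only if $\kappa=0$. For $\kappa>0$, the conditional one has the smaller asymptotic variance, for every bilinear form and for the DoA. The ratio of the variances can be arbitrarily large, and the advantage persists when the noise power has to be estimated.

### A. Problem formulation and previous works

A uniform linear array observes $\mathbf y_n=\mathbf A\mathbf s_n+\mathbf v_n$ for $n=1,\dots,N$. The $K$ columns of $\mathbf A$ are the steering vectors $\mathbf a(\theta)=M^{-1/2}(1,\dots,e^{i(M-1)\theta})^T$ of the sources, and the noise is white complex Gaussian with power $\sigma^2$. Stacking the samples and dividing by $\sqrt N$ gives the $M\times N$ matrix
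$$\Sigma=B+W,$$
where $B$ is deterministic of rank $K$ and $W$ has i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2/N)$ entries. Let $\Pi$ be the orthogonal projector onto the noise subspace $\ker BB^*$. Given bounded sequences of deterministic vectors $\mathbf d_1,\mathbf d_2$, we wish to estimate
$$\eta=\mathbf d_1^*\Pi\mathbf d_2 .$$
The MUSIC pseudo-spectrum corresponds to $\mathbf d_1=\mathbf d_2=\mathbf a(\theta)$. Except in Corollary 2, no array structure is used.

For growing $K$, each estimator has been analysed under its own model. Consistency is proved in [2], [7] and in [3]. Central limit theorems (CLT) are given in [6] for the unconditional estimator and in [5] for the conditional one. The two were also compared by simulation in [3]. To our knowledge, the fixed-$K$ result of [4] is the only theoretical comparison, and the only analysis of the unconditional estimator with deterministic signals.

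Our CLT follows the method of [5], which combines spectral cut-offs with the Gaussian tools of [14]. The covariance kernel (7) below appears in [5] for the conditional estimator. The comparison rests on a positivity property of this kernel, and the breakdown on an integration by parts at a random spectral parameter.

### B. Organization and notations

Section II gives the assumptions, the known results that we use, and the estimators. Section III studies consistency and Section IV compares the variances. Proofs are in the appendices.

The eigenvalues of $BB^*$ are $\lambda_1\ge\dots\ge\lambda_K>\lambda_{K+1}=\dots=\lambda_M=0$, with orthonormal eigenvectors $\mathbf u_k$. Those of $\Sigma\Sigma^*$ are $\hat\lambda_k$, in decreasing order, with eigenvectors $\hat{\mathbf u}_k$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $C$ denotes a positive constant, independent of $N$, which may change from line to line. We write $X_N\simeq\mathcal N(0,\gamma_N)$ if $\mathbb Ee^{itX_N}-e^{-\gamma_Nt^2/2}\to0$ for every real $t$. By scaling, we take $\sigma=1$.

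## II. Asymptotic behaviour of the sample eigenvalues and subspace estimators

### A. The separation condition

Set
$$c_N=\frac MN,\quad \kappa_N=\frac KN,\quad \alpha_N=1-\kappa_N,\quad \beta_N=c_N-\kappa_N,\quad \nu_N=\frac1N\sum_{k\le K}\delta_{\lambda_k}.$$

**Assumption 1.** We have $c_N\to c>0$ and $\kappa_N\to\kappa<\min(1,c)$. Moreover $\sup_N\lambda_1<\infty$, $\lambda_-:=\liminf\lambda_K>0$, and $\nu_N$ converges weakly to a measure $\nu$, of mass $\kappa$.

With $\alpha=1-\kappa$ and $\beta=c-\kappa$, define
$$\tau(w)=\int\frac{w\,d\nu(\lambda)}{\lambda-w},\qquad p=w+\alpha-\tau,\qquad q=w+\beta-\tau,\qquad \phi=\frac{pq}{w}.$$
We also need three functions of $(w_1,w_2)$:
$$u=\int\frac{\lambda\,d\nu}{(\lambda-w_1)(\lambda-w_2)},\qquad S=\int\frac{w_1w_2\,d\nu}{(\lambda-w_1)(\lambda-w_2)},\qquad \Delta=(1-u)^2-\frac{(\alpha+S)(\beta+S)}{w_1w_2}.$$
Since $\tau(w_i)=uw_i-S$ for $i=1,2$,
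$$p(w_i)=(1-u)w_i+\alpha+S,\quad q(w_i)=(1-u)w_i+\beta+S,\quad \phi(w_1)-\phi(w_2)=(w_1-w_2)\Delta.\tag{2}$$
A subscript $N$ denotes the same functions built from $(\nu_N,\alpha_N,\beta_N)$. For $0<r<\lambda_-$, let
$$\Theta(r)=u(r,r)+r^{-1}\sqrt{(\alpha+S(r,r))(\beta+S(r,r))}.$$

**Assumption 2.** The set $J=\{r\in(0,\lambda_-):\Theta(r)<1\}$ is not empty.

By (2) and the identity $r\phi'=(1-u)(p+q)-\phi$, we have $r\in J$ if and only if $p(r)$, $q(r)$ and $\phi'(r)$ are all positive. Assumption 2 is thus the separation condition of [3], written in the variable $w$. For $\kappa=0$ it reads $\lambda_->\sqrt c$.

The power series of $u(r,r)$ and $S(r,r)$ have nonnegative coefficients, so $\Theta$ is convex in $\log r$. Hence $J$ is an interval. Its left endpoint $w_+>0$ satisfies $\Theta(w_+)=1$ and $\Theta'(w_+)<0$, and $\Theta>1$ on $(0,w_+)$.

### B. Known results on the resolvent

Let $Q(z)=(\Sigma\Sigma^*-z)^{-1}$.

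**Theorem 1** ([8], [10, Th. 1.1], [11, Th. 5]). *Under Assumption 1, the following hold.*

*(a) For $\operatorname{Im}z>0$, the equation*
$$\delta=\tfrac1N\operatorname{tr}T,\qquad T=\Big(\frac{BB^*}{1+\delta}-z(1+\delta)+1-c_N\Big)^{-1}$$
*has a unique solution with $\operatorname{Im}\delta>0$ and $\operatorname{Im}(z\delta)>0$. It is the Stieltjes transform of a measure on $[0,\infty)$. Moreover $\mathbb E|\mathbf x^*(Q-T)\mathbf y|^4\le CN^{-2}$, uniformly in deterministic unit vectors and locally uniformly in $z$.*

*(b) Suppose that a fixed neighbourhood of $x>0$ avoids the support of this measure for all large $N$. Then, almost surely (a.s.) for large $N$, the number of $\hat\lambda_k$ above $x$ equals the number of $\lambda_k$ above $x(1+\delta(x))^2-(1-c_N)(1+\delta(x))$.*

Part (b) is stated in [11] for $M\le N$ and simple nonzero eigenvalues. The general case follows by transposition and an $o(1)$ perturbation of $B$.

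### C. The two estimators

Define
$$\hat\delta=\tfrac1N\operatorname{tr}Q,\quad \hat g=\tfrac1N\operatorname{tr}(\Sigma^*\Sigma-z)^{-1},\quad \hat p=z(1+\sigma^2\hat\delta),\quad \hat q=z(1+\sigma^2\hat g),\quad \hat w=\hat p\hat q/z .$$
On the gap $(\hat\lambda_{K+1},\hat\lambda_K)$, the functions $1+\sigma^2\hat\delta$ and $\hat g$ increase from $-\infty$ to $+\infty$. Call their respective zeros $\hat\omega$ and $\hat\mu$. The conditional and unconditional estimators of $\Pi$ are
$$\hat\Pi_c=-\frac1{2\pi i}\oint Q(z)\frac{z\hat w'(z)}{\hat p(z)}\,dz,\qquad \hat\Pi_u=\frac1{2\pi i}\oint Q(z)\frac{z\hat g'(z)}{\hat g(z)}\,dz.\tag{3}$$
All poles of the integrands lie in $[0,\infty)$. Each contour is positively oriented and crosses the real axis twice, once at a negative point. The second crossing is in $(\hat\omega,\hat\lambda_K)$ for $\hat\Pi_c$, and in $(\hat\lambda_{K+1},\hat\mu)$ for $\hat\Pi_u$. Evaluating the residues gives the closed forms of [3] and [2].

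We put $\hat\eta_c=\mathbf d_1^*\hat\Pi_c\mathbf d_2$ and $\hat\eta_u=\mathbf d_1^*\hat\Pi_u\mathbf d_2$. Only $\hat\eta_c$ involves $\sigma^2$. To compare the two on equal terms, we also consider Mestre's noise power estimate [7], computed on the contour of $\hat\Pi_u$:
$$\hat\sigma^2=-\frac{N}{M-K}\,\frac1{2\pi i}\oint\frac{z\hat g'(z)}{\hat g(z)}\,dz.\tag{4}$$

## III. Analysis of the consistency of the unconditional estimator

### A. A criterion on the signal eigenvalues

Assumptions 1 and 2 suffice for the consistency of $\hat\eta_c$. The behaviour of $\hat\eta_u$ is decided by one further inequality.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\tau(w_+)<\alpha$, then $\hat\eta_u-\eta\to0$ a.s.*

*(ii) If $\tau(w_+)>\alpha$, $\mathbf d_1=\mathbf d_2$ and $\liminf\eta>0$, then*
$$\liminf_{N\to\infty}\mathbb P(\hat\eta_u>x)>0\qquad\text{for every real }x.$$

The proof is in Appendix B. In case (ii) the gap in the spectrum is still open. However, with non-vanishing probability, the zero $\hat\mu$ lies within $O(1/N)$ of the largest noise eigenvalue, and the corresponding eigenvector receives a weight of order $N$.

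**Remark 1.** A contour crossing the gap at a fixed point does not repair case (ii). Let $w_0<w_+$ solve $\tau(w_0)=\alpha$. The computation of Appendix B.1 then picks up one more residue, and the estimate becomes
$$\eta+w_0\,\mathbf d_1^*(BB^*-w_0)^{-1}\mathbf d_2+o(1).$$
For a unit vector of the noise subspace, it tends to $0$ instead of $1$.

### B. The critical number of sources

The criterion depends on the unknown signal. Whether case (ii) can occur at all depends only on the dimensions.

**Theorem 3.** *Let $c>0$ and $0\le\kappa<\min(1,c)$. If (1) holds, then $\tau(w_+)<\alpha$ for all signals satisfying Assumptions 1 and 2. If (1) fails, set*
$$\lambda_*=\kappa^{-1}\big(1+\sqrt{\alpha+\kappa\beta/\alpha}\,\big).\tag{5}$$
*Then there is $\lambda_{\rm sep}<\lambda_*$ such that signals with $\lambda_1=\dots=\lambda_K=\lambda$ satisfy Assumption 2 exactly when $\lambda>\lambda_{\rm sep}$. They fall under case (ii) of Theorem 2 if $\lambda_{\rm sep}<\lambda<\lambda_*$, and under case (i) if $\lambda>\lambda_*$.*

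The proof is in Appendix C. Condition (1) holds whenever $\kappa\le1/2$, and letting $c\to\infty$ shows that no larger constant works for all $c$. If $c\le1$, it holds whenever $\kappa\le4/5$. For $c=1$ it is equivalent to $\kappa\le4/5$.

## IV. Asymptotic Gaussianity and comparison of the variances

### A. CLT for the two estimators

In this subsection, Assumptions 1 and 2 hold and $\tau(w_+)<\alpha$. Fix $r\in J$ with $\tau(r)<\alpha$, and let
$$\psi_u(w)=1+\frac{w\,\tau_N'(w)}{\alpha_N-\tau_N(w)}.\tag{6}$$
For $1\le k,l\le M$, define
$$\mathcal K_{kl}(w_1,w_2)=\frac{\alpha_N+S_N+(\lambda_k+\lambda_l)(1-u_N)+\lambda_k\lambda_l(\beta_N+S_N)/(w_1w_2)}{\Delta_N\prod_{i=1}^2(\lambda_k-w_i)(\lambda_l-w_i)}.\tag{7}$$
With $H=\frac12(\mathbf d_1\mathbf d_2^*+\mathbf d_2\mathbf d_1^*)$ and $\psi$ analytic on $|w|\le r$, set
$$\vartheta_{kl}(\psi)=\frac1{(2\pi i)^2}\oint_{|w_1|=r}\oint_{|w_2|=r}\psi(w_1)\psi(w_2)\,\mathcal K_{kl}\,dw_1dw_2,\qquad \gamma(\psi)=\sum_{k,l}\vartheta_{kl}(\psi)\,|\mathbf u_k^*H\mathbf u_l|^2 .$$
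Finally, let $\gamma_c=\gamma(1)$, $\gamma_u=\gamma(\psi_u)$ and $\gamma_d=\gamma(\psi_u-1)$.

**Theorem 4.** *We have*
$$\sqrt N\operatorname{Re}(\hat\eta_c-\eta)\simeq\mathcal N(0,\gamma_c),\qquad \sqrt N\operatorname{Re}(\hat\eta_u-\eta)\simeq\mathcal N(0,\gamma_u),$$
$$\sqrt N\operatorname{Re}(\hat\eta_u-\hat\eta_c)\simeq\mathcal N(0,\gamma_d).$$
*Replacing $\sigma^2$ by (4) changes $\hat\eta_c$ by $o_{\mathbb P}(N^{-1/2})$.*

For $c<1$, the first of these limits is due to [5]. The variances turn out to be ordered in the same way for all signals and all $\mathbf d_1,\mathbf d_2$.

**Theorem 5.** *For all large $N$,*
$$\gamma_u\ge\gamma_c+\gamma_d,\qquad \frac{\alpha_N\beta_N^2}{\lambda_1^6}\,\kappa_N^2\|H\|_F^2\;\le\;\gamma_d\;\le\;C\kappa_N^2\|H\|_F^2 .\tag{8}$$
*In particular, $\gamma_u\ge(1+\kappa_N^2/C)\gamma_c$. Moreover, $\hat\eta_u-\hat\eta_c=o_{\mathbb P}(N^{-1/2})$ for all bounded $\mathbf d_1,\mathbf d_2$ if and only if $K/N\to0$.*

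Both theorems are proved in Appendix D. When $\kappa=0$, the hypothesis $\tau(w_+)<\alpha$ is automatic, so the equivalence of [4] extends from fixed $K$ to every $K=o(N)$.

### B. Gaussian sources and DoA estimates

One might expect the unconditional estimator to be the better one under its own model. The next result shows that it is not.

**Corollary 1.** *Suppose that $c_N\to c$ and $\kappa_N\to\kappa\in(0,\min(1,c))$. Let the columns of $\sqrt NB$ be i.i.d. $\mathcal N_{\mathbb C}(0,P)$ and independent of $W$. Assume that $P$ is bounded, with nonzero eigenvalues $\rho_1\ge\dots\ge\rho_K$ such that $\frac1N\sum_k\delta_{\rho_k}\to\varpi$. Assume also the separation condition of [2], [7]: for some $s\in(0,\liminf\rho_K)$,*
$$\frac\beta{s^2}+\int\Big(\frac{1+\rho}{\rho-s}\Big)^2d\varpi(\rho)<1.\tag{9}$$
*Then, for almost every realization of the signals, Theorems 2(i), 4 and 5 apply conditionally on the signals.*

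The ordering carries over to the DoA.

**Corollary 2.** *In the setting of Section IV-A, let $\theta_N$ be the DoA of one of the sources. Take $\mathbf d_1=\mathbf a'(\theta_N)/N$ and $\mathbf d_2=\mathbf a(\theta_N)$, and assume $\liminf\|\Pi\mathbf d_1\|>0$. For $\bullet\in\{c,u\}$, let $\hat\theta_\bullet$ minimize $\mathbf a(\theta)^*\hat\Pi_\bullet\mathbf a(\theta)$ over $|\theta-\theta_N|\le t_0/N$. If $t_0>0$ is small enough, then $N(\hat\theta_\bullet-\theta_N)\to0$ a.s. and*
$$N^{3/2}(\hat\theta_\bullet-\theta_N)\simeq\mathcal N\big(0,\ \gamma_\bullet/\|\Pi\mathbf d_1\|^4\big).$$
*If $\kappa>0$, then $\liminf(\gamma_u-\gamma_c)>0$.*

Both corollaries are proved in Appendix E.

### C. Examples

Take $\theta_k=2\pi k/K$, with $M\ge 2K$ a multiple of $K$, and orthogonal source waveforms of power $\lambda$. Then $\lambda_1=\dots=\lambda_K=\lambda$. Also $\|\Pi\mathbf a'(\theta_k)\|^2=(M^2-K^2)/12$, so the condition on $\Pi\mathbf d_1$ in Corollary 2 holds.

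For $c=2$, $\kappa=0.9$ and $\lambda=4$, we find $\Theta(1)=0.4+\sqrt{0.24}<1$, whereas (1) fails and $\lambda_*=(1+\sqrt{10})/0.9>4$. The conditional estimator is consistent and the unconditional one breaks down.

The breakdown can occur at arbitrarily high signal-to-noise ratio. Evaluating $\Theta$ at $\lambda/2$ gives $\lambda_{\rm sep}\le4+2\sqrt c$, while $\lambda_*\to\infty$ as $\kappa\to1$ with $c>1$ fixed.

Finally, whenever (1) fails, the loss in variance is unbounded just above the breakdown. Appendix D shows that, for $H\neq0$,
$$\lim_{\lambda\downarrow\lambda_*}\ \liminf_{N\to\infty}\ \gamma_u/\gamma_c=\infty.\tag{10}$$

## V. Conclusion

The two G-MUSIC estimators are interchangeable exactly when $K=o(N)$. For $K$ proportional to $N$, the unconditional estimator remains consistent for deterministic signals throughout the region (1). It nevertheless has a larger asymptotic variance than the conditional estimator with estimated noise power, under both signal models. Outside (1) it can be inconsistent. We have not treated the boundary case $\tau(w_+)=\alpha$, nor the DoA estimates in the breakdown regime.

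## Appendix A. Preliminary results

In Appendices A, B.1 and D, the quantities of Section II-A are the finite-$N$ ones and the subscript is dropped. They converge locally uniformly off $[\lambda_-,\infty)$, so strict inequalities for the limits hold uniformly for large $N$. We write $z=\phi(w)$ and $R=R(w)=(BB^*-w)^{-1}$.

### A.1. A family of contours

Fix $r\in J$. For $0\le e<1$, let $\Gamma_e$ be the ellipse $|w|+e\operatorname{Re}w=(1+e)r$. Then $\Gamma_0$ is the circle $|w|=r$. On each $\Gamma_e$ we have $|w|\ge r$ and $|w|+\operatorname{Re}w\le2r$. For $\lambda>r$, this gives
$$|\lambda-w|^2\ge(\lambda+|w|)^2-4\lambda r.$$
Hence the three quantities $|\lambda-w|^{-2}$ and $(\lambda\pm|w|)|\lambda-w|^{-2}$ are largest at $w=r$. With $s=\int|\lambda-w|^{-2}d\nu$ and $u=u(w,\bar w)$, we deduce $u<1$ and
$$\Delta(w,\bar w)=(1-u-|w|s)(1-u+|w|s)-(\alpha+\beta)s-\frac{\alpha\beta}{|w|^2}\ \ge\ \Delta(r,r)>0 .$$

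For two points $w_1,w_2$ of these ellipses, write $u_i=u(w_i,\bar w_i)$ and $\Delta(w_i,\bar w_i)=(1-u_i)^2-v_i^2$ with $v_i\geq 0$. The Cauchy–Schwarz inequality gives
$$|\Delta(w_1,w_2)|\ge(1-u_1)(1-u_2)-v_1v_2\ge\sqrt{\Delta(w_1,\bar w_1)\Delta(w_2,\bar w_2)}\ge\Delta(r,r).\tag{11}$$
By (2), $\phi$ is therefore injective on $\Gamma_e$ and preserves the sign of the imaginary part.

Since $\phi(w)\sim w$ at $-\infty$, we can choose $e$ so that the limit of $\phi$ is negative at the left vertex. Put $\Gamma=\Gamma_e$. Then $\mathcal C=\phi(\Gamma)$ is a positively oriented Jordan curve, meeting the real axis only at a negative point and at $\phi(r)$. On a small compact neighbourhood $\mathcal V$ of $\Gamma$, the quantities $z$, $p$, $q$, $\phi'$, $1-u(w,\bar w)$ and $\Delta(w,\bar w)$ stay away from zero.

### A.2. First-order convergence

For $w\in\mathcal V$ with $\operatorname{Im}w>0$, the number $\delta=w/q-1$ solves the equation of Theorem 1(a), with
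$$T=(p/z)R.$$
Applying (2) to the pair $(w,\bar w)$ gives
$$\operatorname{Im}\delta=(\beta+S)\operatorname{Im}w/|q|^2>0,\qquad \operatorname{Im}(z\delta)=(1-u-\Delta)\operatorname{Im}w>0.$$
So it is the solution of Theorem 1(a). It has real boundary values near $\phi(r)$, so the associated measure has no mass there. Since $z(1+\delta)^2-(1-c_N)(1+\delta)=w$, Theorem 1(b) yields
$$\limsup\hat\lambda_{K+1}<\lim\phi(r)<\liminf\hat\lambda_K\quad\text{a.s., for every }r\in J.\tag{12}$$

After shrinking $\mathcal V$, the norm $\|Q(z)\|$ is thus bounded on $\mathcal V$, a.s. for large $N$. Theorem 1(a), the Borel–Cantelli lemma and equicontinuity then show that, a.s. and uniformly on $\mathcal V$,
$$\mathbf x^*(Q-T)\mathbf y\to0,\qquad \tfrac1N\operatorname{tr}R(Q-T)\to0,\qquad \varepsilon(w):=\hat p(z)-p(w)=\hat q(z)-q(w)\to0,\tag{13}$$
for bounded deterministic $\mathbf x,\mathbf y$. The traces are covered because they are averages of bilinear forms. Note that
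$$\hat g(z)=\frac{\tau-\alpha}{p}+\frac\varepsilon z.\tag{14}$$

### A.3. Integration by parts

For any $z$ outside the spectrum, set
$$\Xi_1=W^*Q+\hat\delta\,\Sigma^*Q,\qquad \Xi_2=W\Sigma^*Q+z\hat g\,Q .$$
From $\Sigma=B+W$ and $\Sigma\Sigma^*Q=I+zQ$, we get
$$(\hat p/z)\Sigma^*Q=B^*Q+\Xi_1,\qquad B\Sigma^*Q=I+\hat qQ-\Xi_2.\tag{15}$$
Eliminating $\Sigma^*Q$ gives the exact identity
$$(BB^*-\hat w)Q=(\hat p/z)(I-\Xi_2)-B\,\Xi_1.\tag{16}$$

Let $\partial_{ij}$ and $\bar\partial_{ij}$ be the derivatives in $W_{ij}$ and $\overline{W}_{ij}$. Let $f(W)$ be Lipschitz, with a compact support on which $Q$ is bounded. For deterministic $z,F_1,F_2$, the formula $\mathbb E[\overline W_{ij}h]=N^{-1}\mathbb E[\partial_{ij}h]$ and its conjugate give
$$\mathbb E\big[f\operatorname{tr}(F_1\Xi_1+F_2\Xi_2)\big]=\frac1N\,\mathbb E\sum_{i,j}\Big[(QF_1)_{ij}\,\partial_{ij}f+(\Sigma^*QF_2)_{ji}\,\bar\partial_{ij}f\Big].\tag{17}$$
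Indeed, the derivatives of $Q$ and $\Sigma^*Q$ cancel the second terms of $\Xi_1$ and $\Xi_2$.

If $f$ depends only on the $\hat\lambda_k$, the matrices $(\partial_{ij}f)$ and $(\bar\partial_{ij}f)$ have nuclear norm at most $\|\Sigma\|\sum_k|\partial f/\partial\hat\lambda_k|$.

## Appendix B. Proof of Theorem 2

### B.1. Consistency

Choose $r\in J$ with $\tau(r)<\alpha$ in the limit. By (12)–(14), $\hat\omega<\phi(r)<\hat\mu$ a.s. for large $N$, so $\mathcal C$ can be used for both integrals in (3). The function $\alpha-\tau$ has no zero on or inside $\Gamma$, because $\operatorname{Im}\tau=u(w,\bar w)\operatorname{Im}w$ and $\tau$ is nondecreasing on $(-\infty,r]$.

The change of variable $z=\phi(w)$ gives
$$\hat\Pi_\bullet=-\frac1{2\pi i}\oint_\Gamma\frac zp\,Q(z)\,\hat\psi_\bullet(w)\,dw,\qquad \sup_\Gamma|\hat\psi_\bullet-\psi_\bullet|\le C\sup_\Gamma(|\varepsilon|+|\varepsilon'|),\tag{18}$$
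where $\psi_\bullet$ is the weight obtained for $\varepsilon=0$. Thus $\psi_c=1$, and by (14)
$$\psi_u=-p\,\Big(\log\frac{\alpha-\tau}{p}\Big)'=1+\frac{w\tau'}{\alpha-\tau},$$
in agreement with (6). Both weights are analytic inside $\Gamma$ and equal $1$ at the origin, which is the only pole of $R$ there. Therefore
$$-\frac1{2\pi i}\oint_\Gamma R\,\psi_\bullet\,dw=\Pi .$$
Together with (13), this proves (i), as well as the consistency of $\hat\eta_c$. By (18), $\|\hat\Pi_\bullet\|$ is a.s. bounded.

### B.2. Breakdown

Here functions without a subscript are the limiting ones. Since $\tau(w_+)>\alpha$, we have $\kappa>0$, and $\tau(w_0)=\alpha$ for some $w_0\in(0,w_+)$. Then $\phi(w_0)=w_0+c-1$. On $(w_0,w_+)$ we have $u<1<\Theta$, hence $\phi'<0$. We may therefore choose $r\in J$ so close to $w_+$ that
$$\phi(r)+1-c<w_0.\tag{19}$$
By (14), the limit of $\hat g$ is positive on $\phi(J)$. With (12), this gives $\limsup\hat\mu<\phi(r)<\liminf\hat\lambda_K$ a.s.

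Let $\chi\in[0,1]$ be a product of fixed Lipschitz functions of $\hat\lambda_1$, $\hat\lambda_K$ and $\hat\mu$. We choose it equal to $1$ a.s. for large $N$, and supported in
$$\mathcal E_0=\{\hat\lambda_1\le C,\ \ \hat\mu\le\phi(r),\ \ \hat\lambda_K\ge\phi(r)+1/C\}.$$

*Step 1: $\hat\mu$ comes within $O(1/N)$ of $\hat\lambda_{K+1}$.* In terms of the $N$ eigenvalues of $\Sigma^*\Sigma$, the equation $\hat g(\hat\mu)=0$ reads
$$\sum_{j>K}\frac1{\hat\mu-\hat\lambda_j}=\sum_{k\le K}\frac1{\hat\lambda_k-\hat\mu}.$$
On $\mathcal E_0$ the right side is at most $CN$. Hence $\hat\mu\ge1/C$ and $\|Q(\hat\mu)\|\le CN$. Implicit differentiation shows that the derivatives $\partial\hat\mu/\partial\hat\lambda_j$ are nonnegative and sum to one. The gradients of $\hat\mu$ and $\chi$ with respect to $W$ therefore have bounded nuclear norm on $\mathcal E_0$.

Take $z=\hat\mu$ in (16). Then $\hat q=z$, $z\hat\delta=1-c_N$, and $\hat p=\hat w=\xi$, where $\xi:=z+1-c_N$. Multiplying by $zR(\xi)$ and taking the trace gives
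$$\tau_N(\xi)-\alpha_N=\tfrac1N\operatorname{tr}(F_1\Xi_1+F_2\Xi_2),\qquad F_1=zR(\xi)B,\quad F_2=\xi R(\xi).\tag{20}$$
The event $\xi=0$ has probability zero, and $F_1,F_2$ extend analytically across it. On $\mathcal E_0$ they are bounded, together with their derivatives in $z$. By (19), the left side of (20) is at most $-1/C$ on $\mathcal E_0$.

Multiply (20) by $\chi$ and integrate by parts as in (17). Since $z$ now depends on $W$, the sum in (17) acquires the additional terms
$$\chi\,[\partial_z(QF_1)]_{ij}\,\partial_{ij}\hat\mu+\chi\,[\partial_z(\Sigma^*QF_2)]_{ji}\,\bar\partial_{ij}\hat\mu.$$
Bounding each sum by a spectral norm times a nuclear norm, we obtain, for large $N$,
$$\frac1C\le\frac1{N^2}\,\mathbb E\Big[\mathbf 1_{\mathcal E_0}\big(1+\|Q(\hat\mu)\|^2\big)\Big].$$
As $\|Q(\hat\mu)\|/N$ is bounded on $\mathcal E_0$, it must exceed a positive constant with probability bounded below. For a suitable $C$, the event
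$$\mathcal E_1=\mathcal E_0\cap\{\hat\mu-\hat\lambda_{K+1}\le C/N\}$$
thus has probability at least $1/C$.

*Step 2: the eigenvector has a component in the noise subspace.* Write $\hat\lambda=\hat\lambda_{K+1}$ and $\hat{\mathbf u}=\hat{\mathbf u}_{K+1}$, and let $\hat{\mathbf v}=\Sigma^*\hat{\mathbf u}/\hat\lambda^{1/2}$. On $\mathcal E_1$ we have $\hat\lambda\in[1/C,C]$. In the basis $(\mathbf u_k)$, split $\Sigma$ into its first $K$ rows $X$ and its remaining rows $V$. The block $V$ is pure noise and is independent of $X$. Moreover,
$$\|V\hat{\mathbf v}\|=\hat\lambda^{1/2}\|\Pi\hat{\mathbf u}\|,\qquad (X^*X-\hat\lambda)\hat{\mathbf v}=-V^*V\hat{\mathbf v}.\tag{21}$$

The spectral distribution of $X^*X$ converges a.s. to a law with a density on $(0,\infty)$ [8], [9]. For small $h$, we can therefore cover $[1/C,C]$ by finitely many intervals whose $h$-neighbourhoods each contain at most $\beta N/4$ eigenvalues of $X^*X$. The corresponding spectral subspaces are independent of $V$. By the standard bound on the smallest singular value of a rectangular Gaussian matrix, with probability tending to one, $\|V\mathbf x\|\ge\frac13\sqrt\beta\,\|\mathbf x\|$ on each of them.

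Decompose $\hat{\mathbf v}=\mathbf v_\parallel+\mathbf v_\perp$ along the subspace of an interval containing $\hat\lambda$. By (21), $\|\mathbf v_\perp\|\le C\|V\hat{\mathbf v}\|/h$. Also $\|\mathbf v_\parallel\|\le C(\|V\hat{\mathbf v}\|+\|\mathbf v_\perp\|)$. Since $\|\hat{\mathbf v}\|=1$, it follows that $\|\Pi\hat{\mathbf u}\|\ge1/C$ on $\mathcal E_1$, outside an event of vanishing probability.

*Step 3: conclusion.* The curve $\mathcal C$ now encloses the extra pole $\hat\mu$, so
$$\hat\Pi_u=\frac1{2\pi i}\oint_{\mathcal C}Q\,\frac{z\hat g'}{\hat g}\,dz-\hat\mu\,Q(\hat\mu).$$
By (14), the integral has norm at most $C$, a.s. for large $N$, since $\alpha-\tau$ does not vanish on $\Gamma$. On $\mathcal E_1$, the matrix $-\hat\mu Q(\hat\mu)$ dominates $(N/C)\hat{\mathbf u}\hat{\mathbf u}^*-CI$. There is thus an event $\mathcal E_2$ of probability at least $1/C$, defined by the eigenvalues and by $\|\Pi\hat{\mathbf u}\|$, on which
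$$\hat\eta_u\ge(N/C)\,|\mathbf d_1^*\hat{\mathbf u}|^2-C,\qquad \|\Pi\hat{\mathbf u}\|\ge1/C .$$

Multiply $\Sigma$ on the left by an independent Haar rotation of the noise subspace. This preserves its law and the event $\mathcal E_2$. It turns $\mathbf d_1^*\hat{\mathbf u}$ into
$$\mathbf d_1^*(I-\Pi)\hat{\mathbf u}+\|\Pi\mathbf d_1\|\,\|\Pi\hat{\mathbf u}\|\,\zeta,$$
where $\zeta$ is a coordinate of an independent uniform unit vector of $\mathbb C^{M-K}$. Given $\Sigma$ and $|\zeta|$, the modulus of this sum is at least that of its second term with probability at least $1/2$, by symmetry. Since $(M-K)|\zeta|^2$ converges to an exponential law and $\|\Pi\mathbf d_1\|^2=\eta$, statement (ii) follows. ∎

## Appendix C. Proof of Theorem 3

Let $x=r/(\lambda-r)$, so that $\tau=\int x\,d\nu$ and $S=S(r,r)=\int x^2d\nu$. Put $U=\int x^3d\nu$. Then
$$r\Theta=\tau+S+\sqrt{(\alpha+S)(\beta+S)},\qquad r\tau'=\tau+S,\qquad r\,\frac{dS}{dr}=2(S+U).$$
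Differentiating the first identity gives
$$r^2\Theta'(r)=\sqrt{(\alpha+S)(\beta+S)}\,\big(\Phi(S,U)^2-1\big),\qquad \Phi(S,U)=\sqrt{\frac{S+U}{\alpha+S}}+\sqrt{\frac{S+U}{\beta+S}}.\tag{22}$$
At $r=w_+$ we therefore have $\Phi(S,U)<1$, which forces $U<\min(\alpha,\beta)$. In this range $\Phi$ increases in both variables.

Suppose that $\tau(w_+)\ge\alpha$. Then $\kappa>0$, and Jensen's inequality gives $S\ge\alpha^2/\kappa$ and $U\ge\alpha^3/\kappa^2$. Using $\alpha+\kappa=1$, we get
$$1>\Phi\Big(\frac{\alpha^2}\kappa,\frac{\alpha^3}{\kappa^2}\Big)=\frac1{\sqrt\kappa}\Big(\sqrt\alpha+\frac{\alpha}{\sqrt{\alpha^2+\kappa\beta}}\Big).\tag{23}$$
Since $\alpha^2+\kappa\beta=1-2\kappa+c\kappa$, this is the negation of (1). The first assertion follows.

Conversely, assume (23) and take $\nu=\kappa\delta_\lambda$. Then $\Theta(r)=\lambda^{-1}\Theta_1(r/\lambda)$, where $\Theta_1$ corresponds to $\lambda=1$. Assumption 2 therefore means $\lambda>\lambda_{\rm sep}:=\min\Theta_1$. The equation $\tau=\alpha$ has the solution $w_0=\alpha\lambda$, and substitution gives $\Theta(w_0)=\lambda_*/\lambda$.

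At $w_0$ both Jensen inequalities are equalities, so (22) and (23) give $\Theta'(w_0)<0$. Hence $\lambda_{\rm sep}<\lambda_*$. If $\lambda_{\rm sep}<\lambda<\lambda_*$, convexity gives $\Theta>1$ on $(0,w_0]$, so $w_+>w_0$ and $\tau(w_+)>\alpha$. If $\lambda>\lambda_*$, then $w_0\in J$ and $\tau(w_+)<\alpha$. ∎

## Appendix D. Proofs of Theorems 4 and 5

### D.1. The random weights can be replaced by deterministic ones

By (12), there is a product $\chi\in[0,1]$ of fixed Lipschitz functions of $\hat\lambda_1,\hat\lambda_K,\hat\lambda_{K+1}$ which equals $1$ a.s. for large $N$, and on whose support $\|\Sigma\|$ and $\sup_{\mathcal V}\|Q\|$ are bounded. Its gradient has bounded nuclear norm and vanishes almost everywhere on $\{\chi=1\}$.

Let $Z=\operatorname{tr}(F_1\Xi_1+F_2\Xi_2)$, where $F_1,F_2$ are bounded, deterministic and of rank at most $n\le M$. By (17), $\mathbb E[\chi Z]=O(1/N)$. On the support of $\chi$, we have $|Z|\le Cn$ and $\|\nabla Z\|_F\le C\sqrt n$. The Gaussian Poincaré inequality then gives, uniformly on $\mathcal V$,
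$$\mathbb E|\chi Z|^2\le CN^{-1}\big(n+n^2\,\mathbb P(\chi\ne1)\big).\tag{24}$$

Rewrite (16) as
$$Q=\frac{\hat p}{z}R(I-\Xi_2)-RB\,\Xi_1+\frac{\varepsilon(p+q+\varepsilon)}{z}RQ.\tag{25}$$
Taking the trace and using $\frac1N\operatorname{tr}R=1-q/w$, we obtain
$$\varepsilon\Big[\frac qw-(p+q+\varepsilon)\tfrac1N\operatorname{tr}RQ\Big]=-\tfrac{\hat p}N\operatorname{tr}R\,\Xi_2-\tfrac zN\operatorname{tr}RB\,\Xi_1 .$$
By (13), $\frac1N\operatorname{tr}RQ=-(w/q)(q/w)'+o(1)$. The bracket therefore equals $w\phi'(w)/q+o(1)$, and stays away from zero. By (24), the right side is $o_{\mathbb P}(N^{-1/2})$ in $L^2(\mathcal V)$. As $\varepsilon$ is analytic, Cauchy's estimates give
$$\sup_\Gamma(|\varepsilon|+|\varepsilon'|)=o_{\mathbb P}(N^{-1/2}).\tag{26}$$

In particular, since $z/p=q/w$ and $q(0)=\beta$,
$$\hat\sigma^2=\frac1{2\pi i\beta}\oint_\Gamma\frac qw\,\hat\psi_u\,dw=1+o_{\mathbb P}(N^{-1/2}).$$
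Using $\hat\sigma^2$ thus changes $\hat\psi_c$ by $o_{\mathbb P}(N^{-1/2})$, uniformly on $\Gamma$. This proves the last assertion of Theorem 4.

### D.2. Gaussian limit

Let $\psi\in\{1,\psi_u,\psi_u-1\}$. By (18) and (26), it suffices to show $L\simeq\mathcal N(0,\gamma(\psi))$ for the real random variable
$$L=-\frac{\sqrt N}{2\pi i}\oint_\Gamma\operatorname{tr}H\Big(\frac zpQ-R\Big)\psi\,dw.$$
Set
$$D=\frac{\sqrt N}{2\pi i}\oint_\Gamma\operatorname{tr}\Big(\frac zpHRB\,\Xi_1+HR\,\Xi_2\Big)\psi\,dw .$$
By (25) and (26), $L-\chi D\to0$ in probability. By (24) with $n=2$, $\chi D$ is bounded in $L^2$. Formula (17) with $f=\chi e^{itL}$ gives
$$\mathbb E[\chi De^{itL}]=it\,\mathbb E[\chi Ge^{itL}]+O(N^{-1/2}).\tag{27}$$
Here, with subscripts indicating evaluation at $w_1$ or $w_2$,
$$G=\frac1{(2\pi i)^2}\oint_\Gamma\oint_\Gamma\psi(w_1)\psi(w_2)\frac{z_2}{p_2}\Big[\frac{z_1}{p_1}\operatorname{tr}(HR_1B\Sigma^*Q_2\,HQ_2Q_1)+\operatorname{tr}(HR_1Q_2\,HQ_2\Sigma\Sigma^*Q_1)\Big]dw_1dw_2 .$$

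Write $\approx$ when all bounded deterministic bilinear forms of the difference tend to zero in probability. By (13), (15) and (24),
$$(z_2/p_2)Q_2\approx R_2,\qquad B\Sigma^*Q_2\approx BB^*R_2 .$$
For $w_1\ne w_2$, the matrices $Q_2Q_1$ and $Q_2\Sigma\Sigma^*Q_1$ are the divided differences of $Q(z)$ and $zQ(z)$. Hence (13) and (2) give
$$\frac{z_1z_2}{p_1p_2}Q_2Q_1\approx\frac1\Delta\Big(1-u+\frac{\beta+S}{w_1w_2}BB^*\Big)R_1R_2,\qquad Q_2\Sigma\Sigma^*Q_1\approx\frac1\Delta\big(\alpha+S+(1-u)BB^*\big)R_1R_2 .$$

As $H$ has rank at most two, each trace in $G$ is a finite sum of products of such bilinear forms. Substitution produces the integrand $\psi(w_1)\psi(w_2)\sum_{k,l}|\mathbf u_k^*H\mathbf u_l|^2\mathcal K_{kl}$. By (11), both contours can be deformed to $\Gamma_0$. The integrand of $G$ is bounded on the support of $\chi$, so $\chi G-\gamma(\psi)\to0$ in $L^1$.

The variables $L$ are tight and $\gamma(\psi)$ is bounded. Take a subsequence along which $\gamma(\psi)\to\gamma_\infty$ and $L$ converges in law to some $L_\infty$. By uniform integrability, (27) yields $\mathbb E[L_\infty e^{itL_\infty}]=it\gamma_\infty\mathbb E[e^{itL_\infty}]$. Thus $L_\infty$ has law $\mathcal N(0,\gamma_\infty)$, and Theorem 4 is proved. ∎

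### D.3. Comparison of the variances

The functions $u$ and $S$ have nonnegative Taylor coefficients in $(w_1,w_2)$. For $j\in\{0,1\}$,
$$\frac{(1-u)^j}{\Delta}=\sum_{n\ge0}\Big(\frac{(\alpha+S)(\beta+S)}{w_1w_2}\Big)^n(1-u)^{j-2n-2}\tag{28}$$
is therefore a Laurent series with nonnegative coefficients. It converges absolutely on $|w_1|=|w_2|=r$, since $\Theta(r)<1$. The factor $[(\lambda_k-w_1)(\lambda_k-w_2)]^{-1}$ also has nonnegative coefficients, including when $\lambda_k=0$, where it equals $(w_1w_2)^{-1}$.

Hence *all Laurent coefficients of $\mathcal K_{kl}$ are nonnegative*. Let $m_{ij}\ge0$ be the coefficient of $w_1^{-i-1}w_2^{-j-1}$. For $\psi=\sum_ib_iw^i$,
$$\vartheta_{kl}(\psi)=\sum_{i,j\ge0}m_{ij}\,b_ib_j.\tag{29}$$
The function $\psi_u-1=w\tau'\sum_{n\ge0}\tau^n/\alpha^{n+1}$ has nonnegative Taylor coefficients as well. The cross terms between $1$ and $\psi_u-1$ in (29) are thus nonnegative, which gives $\gamma_u\ge\gamma_c+\gamma_d$.

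For the lower bound on $\gamma_d$, keep only the term $i=j=1$. We have $b_1=\tau'(0)/\alpha\ge\kappa_N/(\alpha\lambda_1)$. Suppose that $n\in\{0,1,2\}$ of the two numbers $\lambda_k,\lambda_l$ are nonzero. Retaining $\alpha$ in the numerator of (7) and $(\alpha\beta/w_1w_2)^n$ in (28) gives
$$m_{11}\ge\alpha(\alpha\beta/\lambda_1^2)^n\ge\alpha^3\beta^2/\lambda_1^4,$$
because $\sqrt{\alpha\beta}<r<\lambda_1$. This proves the lower bound in (8).

On the circles, $\mathcal K_{kl}$ is uniformly bounded and $|\psi_u-1|\le C\kappa_N$. This gives the upper bound in (8), and also $\gamma_c\le C\|H\|_F^2$. The last assertion of Theorem 5 follows from (8) and Theorem 4, the imaginary part being obtained by replacing $\mathbf d_1$ with $i\mathbf d_1$. ∎

### D.4. Proof of (10)

For equal eigenvalues, $\psi_u=1+\sum_{n\ge1}(1-\alpha^n)(w/w_0)^n$ with $w_0=\alpha\lambda$. Thus $b_n\ge\kappa_Nw_0^{-n}$ for all $n$. Fix a point $r'$ of the interval $J$ corresponding to $\lambda=\lambda_*$. For $\lambda$ slightly above $\lambda_*$, both $w_0$ and $r'>w_0$ belong to $J$.

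By Cauchy–Schwarz, (28) converges at $(r',w_0)$, and $\mathcal K_{kl}(r',w_0)$ stays bounded as $N\to\infty$ and then $\lambda\downarrow\lambda_*$. In the Laurent series of $\mathcal K_{kl}$ at $(w_0,w_0)$, the terms with a nonnegative power of $w_1$ sum to at most $\mathcal K_{kl}(r',w_0)$, and likewise for $w_2$. So (29) gives
$$\vartheta_{kl}(\psi_u)\ge\kappa_N^2w_0^2\big[\mathcal K_{kl}(w_0,w_0)-2\mathcal K_{kl}(r',w_0)\big].$$
The first term diverges for every $(k,l)$, since $\Theta(w_0)\to1$ forces $\Delta(w_0,w_0)\to0$. On the other hand, $\vartheta_{kl}(1)$ can be computed on circles of radius $r'$ and stays bounded. ∎

## Appendix E. Proofs of the corollaries

*Proof of Corollary 1.* Let $\Omega(x)=x\big(1-\int\frac{\rho}{\rho-x}d\varpi\big)$. We use two classical facts [12], [13]:

- The spectral distribution of $B^*B$ converges a.s. If $x\in(0,\liminf\rho_K)$ and $\Omega'(x)>0$, then $\Omega(x)$ lies outside the limiting support, and the limiting Stieltjes transform equals $-1/x$ there.
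- A.s. for large $N$, no eigenvalue lies in a compact interval of positive points of this form.

By (9), $\Omega'(x)=1-\int\rho^2(\rho-x)^{-2}d\varpi$ is positive on a neighbourhood of $[0,s]$. The extreme eigenvalues of a white Wishart matrix show that $\lambda_1$ is a.s. bounded and that $\lambda_K\ge\rho_K(1-\sqrt\kappa)^2+o(1)$. Hence Assumption 1 holds a.s., with $\lambda_->r:=\Omega(s)>0$.

The limiting Stieltjes transform is $(\tau(w)-\alpha)/w$. At $w=\Omega(x)$ we therefore have
$$\tau=\alpha-\frac wx<\alpha,\qquad p=w\Big(1+\frac1x\Big)>0,\qquad \phi=(1+x)\Big(1+\frac\beta x-\int\frac{1+\rho}{\rho-x}d\varpi\Big).$$
At $x=s$ the last expression is positive, by (9) and because the integrand exceeds $1$. Its derivative in $x$ at $s$ is one minus the left side of (9). Thus $p,q,\phi'>0$ at $r$, so $r\in J$ and $\tau(w_+)\le\tau(r)<\alpha$. ∎

*Proof of Corollary 2.* Let $f(t)=\|\Pi\mathbf a(\theta_N+t/N)\|^2$, and let $\hat f$ be its estimate based on $\hat\Pi_\bullet$. Then $f(0)=f'(0)=0$, $f''(0)=2\|\Pi\mathbf d_1\|^2$ and $|f'''|\le C$. For small $t_0$, we thus have $f''\ge1/C$ on $[-t_0,t_0]$.

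Each derivative of $\hat f$ is a sum of bilinear forms of $\hat\Pi_\bullet$, and is a.s. bounded. By Appendix B.1 and equicontinuity, $\hat f-f$ and its first two derivatives tend to zero a.s., uniformly on $[-t_0,t_0]$. The minimizer $\hat t=N(\hat\theta_\bullet-\theta_N)$ therefore tends to zero. Since $\eta=0$, the mean value theorem gives
$$\hat t=-\frac{\hat f'(0)}{2\|\Pi\mathbf d_1\|^2+o(1)}=-\frac{\operatorname{Re}(\hat\eta_\bullet-\eta)}{\|\Pi\mathbf d_1\|^2+o(1)}.$$
Theorem 4 gives the limit law. The last claim follows from (8), because $\|H\|_F^2\ge2\|\Pi H(I-\Pi)\|_F^2=\frac12\|\Pi\mathbf d_1\|^2$. ∎
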